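# Short proofs of the BLUP property and of the optimal rate for wavelet regularization estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angelini, De Canditiis and Leblanc showed that a wavelet regularization estimator is the best linear unbiased predictor (BLUP) in a nonparametric mixed effect model, and that a fast approximation of it has mean integrated squared error $O(n^{-2s/(2s+1)})$ over the Sobolev class $H^s$, $s>1/2$, when the smoothing parameter has that same order. We give short, self-contained proofs of both statements. The first holds when the fixed effect matrix has full column rank and follows from one splitting of the data vector. The second holds for $n=2^N$ observations, compactly supported $C^1$ wavelets and a design density bounded below. Its only substantial step is one Cauchy–Schwarz inequality. It needs no coiflets and no smoothness of the design density.

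*AMS subject classifications:* 62G08; 62G20; 62J07

*Keywords:* Wavelets; Regularization; BLUP; Nonequispaced design; Finite 2-variation

## 1. Introduction and problem statement

Consider the observations

$$Y_i=f(t_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $t_i\in[0,1]$ are fixed and the $\varepsilon_i$ are centered and uncorrelated, with variance one. Angelini, De Canditiis and Leblanc [2] estimate $f$ by the minimizer $\hat f_\lambda$ of

$$Q(u)=\frac1n\sum_{i=1}^n\bigl(Y_i-u(t_i)\bigr)^2+\lambda\|\mathscr P_1u\|_{\mathscr H}^2 \tag{2}$$

over a wavelet Hilbert space $\mathscr H$, where $\mathscr P_1$ retains the wavelet details. Their main result has two parts. First, $\hat f_\lambda$ is the BLUP in a mixed effect model [2, Theorem 4.2]. Second, a fast approximation $\tilde f_\lambda$ satisfies, for $f\in H^s$, $s>1/2$, $n=2^N$ and a design generated by a suitable density,

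$$\mathbb E\|\tilde f_\lambda-f\|^2=O\bigl(2^{-2Ns}+\lambda+2^{J-N}+2^{-N}\lambda^{-1/(2s)}\bigr), \tag{3}$$

where $J$ is the coarsest level [2, Theorem 5.1]. We prove both parts without using any lemma of [2].

The link between regularization and the BLUP is due to Kimeldorf and Wahba [12], whose explicit computation is still the reference in [15,16]. Huang and Lu [9,10] treat nonparametric mixed models, and [11] explains such equivalences by an isometry of Hilbert spaces. In [2] the two optimization problems are solved separately, by a representer argument and by a quoted lemma on constrained quadratic forms, and the solutions are compared. We read both optimality properties off one splitting of $\mathbb R^n$. The ingredients are classical: the splitting is the usual linear system for smoothing splines [16], and the criterion we check is the usual BLUP equation [14]. For this part we claim only the economy of the argument.

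The main simplification concerns (3). The equispaced case goes back to [1,3]. For general designs the data are composed with the design distribution function $H$, as in Cai and Brown [5]. The proof in [2] aims at a squared discretization error of order $n^{-2s}$. It uses:

- a quoted sampling theorem for coiflets;
- the assertion that $f\circ H^{-1}\in H^s$;
- an inverse inequality and a second composition estimate, to bound the discretized function in $H^s$;
- a count of overlapping supports, to bound the variances.

None of these is needed. Since (3) contains the term $2^{J-N}$, a squared discretization error of that order is enough. Such a bound holds as soon as the squared increments of $f$ are dominated by the increments of a monotone function, and this property is unaffected by composition with $H^{-1}$. The change also closes a gap, because $f\circ H^{-1}$ need not belong to $H^s$ under the hypotheses of [2] (Remark 5.2).

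Two earlier ideas are close to ours. Cai and Brown [5], working with piecewise Hölder classes, already settle for a low-order discretization error and bound the variances through the Lipschitz constant of $H^{-1}$. A Hölder estimate does not yield (3) when $s<1$, since the embedding $H^s\subset C^{s-1/2}$ gives only $n^{1-2s}$. Also, functions in $H^s$, $s>1/2$, are known to have finite 2-variation, by interpolation [4] or by the Garsia–Rodemich–Rumsey lemma [8]. We prove the form we need directly from the wavelet series.

Section 2 fixes the notation. Sections 3 and 4 treat the regularization problem and the mixed model, and Section 5 treats the approximated solution. The proofs are in Appendix A.

## 2. Wavelets and Sobolev spaces

### 2.1. Orthogonal wavelets on $[0,1]$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. We use a wavelet system on the interval built from compactly supported $C^1$ functions $\varphi$ and $\psi$, with $\int\varphi=1$ [6,7]. For each $j\ge J$ the functions $\varphi_{j,k}$, $0\le k<2^j$, form an orthonormal basis of a space $V_j$, and

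$$\mathcal B=\{\varphi_{J,k}:0\le k<2^J\}\cup\{\psi_{j,k}:j\ge J,\ 0\le k<2^j\}$$

is an orthonormal basis of $L_2[0,1]$. There is a constant $A\ge1$, depending only on the wavelet family, such that the following hold at every level $j$.

**(W1)** For $\theta\in\{\varphi,\psi\}$, we have $\sum_k|\theta_{j,k}(x)|\le A2^{j/2}$ for all $x$, and $\int_0^1|\theta_{j,k}'|\le A2^{j/2}$ for all $k$.

**(W2)** If $A2^{-j}\le x\le1-A2^{-j}$, then $\sum_k\varphi_{j,k}(x)=2^{j/2}$, and $\varphi_{j,k}(x)=0$ unless $|x-(k+1)2^{-j}|\le A2^{-j}$.

Indeed, the functions of level $j$ are normalized dilates and translates of finitely many compactly supported $C^1$ functions, and a bounded number of them overlap at any point. This gives (W1). Away from the endpoints only the ordinary translates of $\varphi$ occur, so (W2) expresses compact support and the standard identity $\sum_{k\in\mathbb Z}\varphi(x-k)=1$. In particular the bases of [2] are covered.

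### 2.2. Wavelet reproducing kernel Hilbert space

Let $\lambda_j>0$ be weights such that

$$\kappa=2^J+\sum_{j\ge J}2^j\lambda_j<\infty .$$

For $e\in\mathcal B$ put $(\lambda_e,m_e)=(1,2^{J/2})$ if $e=\varphi_{J,k}$, and $(\lambda_e,m_e)=(\lambda_j,2^{j/2})$ if $e=\psi_{j,k}$. By (W1),

$$|e(x)|\le Am_e,\qquad \int_0^1|e'|\le Am_e,\qquad \sum_{e\in\mathcal B}\lambda_em_e|e(x)|\le A\kappa. \tag{4}$$

Let $\mathscr H$ be the Hilbert space of functions $f=\sum_ef_e\,e$ with $\|f\|_{\mathscr H}^2=\sum_ef_e^2/\lambda_e<\infty$. The Cauchy–Schwarz inequality and (4) give

$$f(x)^2\le\|f\|_{\mathscr H}^2\sum_e\lambda_e\,e(x)^2\le A^2\kappa\|f\|_{\mathscr H}^2. \tag{5}$$

Applied to tails, this bound shows that the series converges uniformly. We always take $f$ to be its continuous sum.

Let $\mathscr P_1$ be the projection that deletes the $\varphi_{J,k}$ terms, and put

$$K^1(t,x)=K^1_t(x)=\sum_{j\ge J}\sum_k\lambda_j\psi_{j,k}(t)\psi_{j,k}(x).$$

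Then $K_t^1\in\mathscr H$, and the definition of the norm gives

$$\langle K^1_t,\mathscr P_1v\rangle_{\mathscr H}=(\mathscr P_1v)(t),\qquad v\in\mathscr H. \tag{6}$$

For $\lambda_j=2^{-2js}$ with $s>1/2$ we have $\kappa\le2^J+(1-2^{1-2s})^{-1}$, and we write $\mathscr H=H^s$. This is the norm used in [2]. It defines the usual Sobolev space when the multiresolution analysis is $([s]+1)$-regular [6,13], a fact that none of our proofs uses.

## 3. Regularization approach

Define the row vectors $\Phi_t=(\varphi_{J,k}(t))_k$ and $\Sigma_t=(K^1(t,t_i))_i$. Let $\Phi$ and $\Sigma$ be the matrices with rows $\Phi_{t_i}$ and $\Sigma_{t_i}$. In Sections 3 and 4 we assume that $\Phi$ has rank $2^J$, as is required for the inverses in [2] to exist.

By (6), $\Sigma$ is a Gram matrix, so $M=\Sigma+n\lambda I_n$ is positive definite for $\lambda>0$. Every $y\in\mathbb R^n$ has a unique splitting

$$y=\Phi a+Md,\qquad \Phi^Td=0. \tag{7}$$

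Indeed, the first equation says $d=M^{-1}(y-\Phi a)$, and the second then says $a=(\Phi^TM^{-1}\Phi)^{-1}\Phi^TM^{-1}y$. Define the row vector $L_t^*$ by

$$L_t^*(\Phi a+Md)=\Phi_ta+\Sigma_td\qquad\text{whenever }\Phi^Td=0. \tag{8}$$

Substituting the values of $a$ and $d$ gives the formula of [2]:

$$L_t^*=\Phi_t(\Phi^TM^{-1}\Phi)^{-1}\Phi^TM^{-1}+\Sigma_tM^{-1}\bigl(I_n-\Phi(\Phi^TM^{-1}\Phi)^{-1}\Phi^TM^{-1}\bigr).$$

**Theorem 3.1.** *Let $\lambda>0$, let $\Phi$ have rank $2^J$, and put $\underline Y=(Y_1,\dots,Y_n)^T$. The unique minimizer of (2) over $\mathscr H$ is $\hat f_\lambda(t)=L_t^*\underline Y$.*

See Section A.1 for the proof.

## 4. Mixed model approach

Suppose now that the function in (1) is random:

$$f(t)=\Phi_t\alpha+b^{1/2}z(t). \tag{9}$$

Here $\alpha\in\mathbb R^{2^J}$ is unknown, $b>0$, and $z$ is a centered process with covariance $K^1$, uncorrelated with the $\varepsilon_i$. The Gaussian model of [2] is a special case.

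A linear predictor $L\underline Y$ of $f(t)$ is *unbiased* if $\mathbb EL\underline Y=\mathbb Ef(t)$ for every $\alpha$, that is, if $L\Phi=\Phi_t$. It is a *BLUP* if it minimizes $\mathbb E(L\underline Y-f(t))^2$ among such predictors.

**Theorem 4.1.** *In model (9), let $\Phi$ have rank $2^J$ and let $n\lambda=\sigma^2/b>0$. For every $t\in[0,1]$, the unique BLUP of $f(t)$ is $L_t^*\underline Y=\hat f_\lambda(t)$.*

This is Theorem 4.2 of [2]. See Section A.2 for the proof.

## 5. Wavelet approximated solution

In this section $f$ is deterministic and $n=2^N$ with $N\ge J$. We assume the following about the design.

**(D)** There is a probability density $h\ge h_1>0$ on $[0,1]$ whose distribution function $H$ satisfies $H(t_i)=i/n$ for $i=1,\dots,n$.

The equispaced design corresponds to $h=1$. In [2], $h$ is also required to be bounded above and to belong to $H^{s-1}$.

Define $R:\mathbb R^n\to L_2[0,1]$ by

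$$Ry=n^{-1/2}\sum_{k=0}^{n-1}y_{k+1}\,\varphi_{N,k}\circ H .$$

Let $S$ be the diagonal operator on $L_2[0,1]$ given by

$$S\varphi_{J,k}=\varphi_{J,k},\qquad S\psi_{j,k}=w_j\psi_{j,k},\qquad w_j=\begin{cases}\lambda_j/(\lambda_j+\lambda),&J\le j<N,\\ 0,&j\ge N.\end{cases}$$

The empirical coefficients of [2, Eq. (17)] are $\langle R\underline Y,\varphi_{J,k}\rangle$ and $\langle R\underline Y,\psi_{j,k}\rangle$ for $j<N$. The approximated solution of [2] is therefore exactly

$$\tilde f_\lambda=SR\underline Y .$$

**Theorem 5.1.** *Assume (1), (W1), (W2) and (D), with $n=2^N$ and $N\ge J$. Let $s>1/2$ and $\lambda_j=2^{-2js}$. For all $f\in H^s$ and $\lambda>0$,*

$$\mathbb E\|\tilde f_\lambda-f\|^2\le2\Bigl(n^{-2s}+\lambda+\frac{12A^5\kappa}{h_1n}\Bigr)\|f\|_{\mathscr H}^2+\frac{\sigma^2}{h_1n}\bigl(2^J+4\lambda^{-1/(2s)}\bigr). \tag{10}$$

*Since $\kappa=O(2^J)$, the bound (3) holds uniformly over balls of $H^s$. For fixed $J$ and $\lambda\asymp n^{-2s/(2s+1)}$, the mean integrated squared error is $O(n^{-2s/(2s+1)})$.*

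See Section A.3 for the proof.

**Remark 5.1.** The design enters (10) only through $h_1$, so $H$ may depend on $n$. Taking $H$ piecewise linear covers every design $0=t_0<t_1<\dots<t_n=1$ with gaps at most $c/n$, with $h_1=1/c$.

**Remark 5.2.** The following example, which is not used in the proofs, shows that the hypotheses of [2] do not imply $f\circ H^{-1}\in H^s$. Take $s=5/4$, $f(t)=t^{4/5}$, and $1/h(t)$ proportional to $2+\sin(t^{-1/2})$. Put $\omega_u(\tau)=\int_0^{1-\tau}(u(t+\tau)-u(t))^2dt$. A function $u\in L_2$ belongs to $H^{1/4}$ if and only if $\int_0^1\omega_u(\tau)\tau^{-3/2}d\tau<\infty$.

Splitting the integrals at $t=\tau^{2/3}$ and $t=\tau$ respectively gives $\omega_h=O(\tau^{2/3})$ and $\omega_{f'}=O(\tau^{3/5})$. Thus $h\in H^{s-1}$ and $f\in H^s$. On $[\tau^{2/3},2\tau^{2/3}]$, for small $\tau$, the phase $t^{-1/2}$ runs through many periods and a shift by $\tau$ changes it by an amount between $1/6$ and $1/2$. Since $f'\asymp\tau^{-2/15}$ there, $\omega_{f'/h}(\tau)\ge c\,\tau^{2/3-4/15}=c\,\tau^{2/5}$, so $f'/h\notin H^{1/4}$. Bi-Lipschitz changes of variable preserve $H^{1/4}$, hence $(f\circ H^{-1})'=(f'/h)\circ H^{-1}\notin H^{1/4}$.

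## 6. Conclusions

The regularization property and the BLUP property both follow from (8), each through the vanishing of one cross term. The rate of the approximated solution follows from the norms of $R$ and $S$ and from one monotone function that controls the increments of $f$. This gives the bound of [2] with explicit constants, without the coiflet conditions, and with no assumption on the design density other than a lower bound.

## Appendix A

### A.1. Proof of the result in Section 3

**Proof of Theorem 3.1.** Split $\underline Y=\Phi a+Md$ as in (7) and let $u(t)=L_t^*\underline Y=\Phi_ta+\Sigma_td$. Then $Y_i-u(t_i)=n\lambda d_i$ and $\mathscr P_1u=\sum_id_iK^1_{t_i}$. For $v\in\mathscr H$, the condition $\Phi^Td=0$ and (6) give

$$\sum_id_iv(t_i)=\sum_id_i(\mathscr P_1v)(t_i)=\langle\mathscr P_1u,\mathscr P_1v\rangle_{\mathscr H}.$$

The cross terms in $Q(u+v)$ therefore cancel, and

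$$Q(u+v)-Q(u)=\frac1n\sum_iv(t_i)^2+\lambda\|\mathscr P_1v\|_{\mathscr H}^2 .$$

The right side vanishes only if $v\in V_J$ and all $v(t_i)=0$. By the rank assumption this forces $v=0$. $\square$

### A.2. Proof of the result in Section 4

**Proof of Theorem 4.1.** Taking $d=0$ in (8) gives $L_t^*\Phi=\Phi_t$. Hence the unbiased predictors are the $(L_t^*+c^T)\underline Y$ with $\Phi^Tc=0$. For such $c$ the variable $c^T\underline Y$ is centered. Since $\operatorname{Var}\underline Y=bM$ and $\operatorname{Cov}(f(t),\underline Y)=b\Sigma_t$, taking $a=0$ and $d=c$ in (8) gives

$$\mathbb E\bigl[(L_t^*\underline Y-f(t))\,c^T\underline Y\bigr]=b\,(L_t^*Mc-\Sigma_tc)=0 .$$

So adding $c^T\underline Y$ to $L_t^*\underline Y$ increases the mean squared error by $b\,c^TMc$, which is positive unless $c=0$. $\square$

### A.3. Proof of the result in Section 5

Since $h\ge h_1$, a change of variable gives, for every $u\in L_2[0,1]$,

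$$\|u\circ H\|^2\le h_1^{-1}\int_0^1u(H(t))^2h(t)\,dt=h_1^{-1}\|u\|^2. \tag{11}$$

**Lemma A.1.** *For $f\in\mathscr H$ and $\underline f=(f(t_1),\dots,f(t_n))^T$,*

$$\|R\underline f-f\|^2\le\frac{12A^5\kappa}{h_1n}\|f\|_{\mathscr H}^2 .$$

**Proof.** Put $B=A^2\kappa\|f\|_{\mathscr H}^2$ and

$$F(x)=2A\kappa\sum_e\frac{f_e^2}{\lambda_em_e}\int_0^x|e'| .$$

The function $F$ is nondecreasing, and $0\le F\le2B$ by (4). For $x<y$ write $\Delta_e=|e(y)-e(x)|$. The Cauchy–Schwarz inequality gives

$$\bigl(f(y)-f(x)\bigr)^2\le\Bigl(\sum_e\lambda_em_e\Delta_e\Bigr)\Bigl(\sum_e\frac{f_e^2}{\lambda_em_e}\Delta_e\Bigr)\le F(y)-F(x). \tag{12}$$

Here we used $\Delta_e\le|e(x)|+|e(y)|$ and (4) in the first factor, and $\Delta_e\le\int_x^y|e'|$ in the second. Since $H^{-1}$ is increasing, $g=f\circ H^{-1}$ and $G=F\circ H^{-1}$ also satisfy $(g(y)-g(x))^2\le G(y)-G(x)$.

We have $R\underline f-f=D\circ H$, where

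$$D(x)=\sum_{k=0}^{n-1}n^{-1/2}\varphi_{N,k}(x)\,g\Bigl(\frac{k+1}n\Bigr)-g(x).$$

Put $\delta=A/n$. By (11) it suffices to show that $\|D\|^2\le12A^2B\delta$.

By (W1) and (5), $D^2\le(A+1)^2B\le4A^2B$ everywhere. This settles the case $\delta\ge1/2$. If $\delta<1/2$, it shows that the two end intervals of length $\delta$ contribute at most $8A^2B\delta$.

For $x\in[\delta,1-\delta]$, (W2) says that the weights $n^{-1/2}\varphi_{N,k}(x)$ sum to one and vanish unless $(k+1)/n\in[x-\delta,x+\delta]$. Their absolute values sum to at most $A$. Hence $D(x)^2\le A^2\bigl(G(x+\delta)-G(x-\delta)\bigr)$, and

$$\int_\delta^{1-\delta}D^2\le A^2\Bigl(\int_{1-2\delta}^1G-\int_0^{2\delta}G\Bigr)\le4A^2B\delta .\qquad\square$$

**Proof of Theorem 5.1.** Put $\underline\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ and write

$$\tilde f_\lambda-f=(Sf-f)+S(R\underline f-f)+\sigma SR\underline\varepsilon .$$

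The last term is centered and $S$ is a contraction, so

$$\mathbb E\|\tilde f_\lambda-f\|^2\le2\|Sf-f\|^2+2\|R\underline f-f\|^2+\sigma^2\,\mathbb E\|SR\underline\varepsilon\|^2. \tag{13}$$

Lemma A.1 bounds the middle term.

For the first term, $(1-w_j)^2\le1-w_j\le\lambda/\lambda_j$ when $j<N$, and $(1-w_j)^2=1\le n^{-2s}/\lambda_j$ when $j\ge N$. Therefore

$$\|Sf-f\|^2\le(n^{-2s}+\lambda)\|f\|_{\mathscr H}^2 .$$

For the last term, (11) and the orthonormality of the $\varphi_{N,k}$ show that $R$, and hence its adjoint $R^*$, has norm at most $(h_1n)^{-1/2}$. Since $\underline\varepsilon$ has covariance $I_n$, it follows that $\mathbb E\langle R\underline\varepsilon,e\rangle^2=|R^*e|^2\le1/(h_1n)$ for every $e\in\mathcal B$. Thus

$$\mathbb E\|SR\underline\varepsilon\|^2\le\frac1{h_1n}\Bigl(2^J+\sum_{j\ge J}2^jw_j^2\Bigr).$$

Put $\rho=\lambda^{-1/(2s)}$. Then $w_j\le\min\{1,(\rho2^{-j})^{2s}\}\le\min\{1,\rho2^{-j}\}$, because $2s>1$. Consequently

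$$\sum_{j\ge J}2^jw_j^2\le\sum_{2^j\le\rho}2^j+\rho^2\sum_{2^j>\rho}2^{-j}\le4\rho .$$

Inserting the three bounds in (13) gives (10). $\square$
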